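# DITHERED WAVELET CODES WITH JOINT DECODING REACH THE KOLMOGOROV RATE FOR GEOMETRICALLY REGULAR IMAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet image codes are commonly held to be blind to the regularity of edges, and geometric representations such as bandelets were designed to replace them. We show that the wavelet transform and the scalar quantization can both be kept. Consider images that are $\mathbf C^\alpha$ outside a bounded number of $\mathbf C^\alpha$ edges, possibly blurred by an unknown $\mathbf C^\alpha$ kernel of unknown width, and a fixed orthonormal Daubechies basis with $p\ge\alpha>1$ vanishing moments. The main theorem proves that uniform scalar quantization with a fixed dither, lossless coding of the indices with $R$ bits, and a decoder that treats the indices jointly give a squared error $O(R^{-\alpha})$. This is the Kolmogorov rate, with no logarithmic loss. If each coefficient is decoded from its own index, the optimal order is $R^{-(\alpha+1)/2}$ among codes that spend at most $R^{1/3}$ bits on the choice of quantizers. If the quantizers are fixed and identical within each subband, no decoder improves on $R^{-1}$. The optimal codes use exhaustive searches. For images without blur, a code of polynomial complexity that does not know $\alpha$ reaches $O(R^{-\alpha}(\log R)^{\alpha+2})$.

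**Key words.** wavelets, bandelets, transform coding, dithered quantization, Kolmogorov entropy

**AMS subject classifications.** 41A46, 42C40, 94A08, 94A29

## 1. Introduction.

A wavelet image code computes the coefficients of an image in a fixed basis, quantizes each of them separately, and stores the resulting integers without loss. The first two steps know nothing about the geometry of the image, and the third discards no information. This paper determines how much geometric regularity such a code can exploit.

Suppose that $f$ is $\mathbf C^\alpha$ outside a set of $\mathbf C^\alpha$ edges, with $\alpha>1$. A quantization with step $T$ leaves about $T^{-1}$ nonzero wavelet coefficients along the edges and a squared error of about $T$. This leads to the familiar distortion rate $D(R)\approx R^{-1}$, whereas the Kolmogorov lower bound is $R^{-\alpha}$. Le Pennec and Mallat [13] close this gap, up to a factor $(\log R)^{\alpha+1}$, by replacing the wavelets with a bandelet frame adapted to each image.

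Counting nonzero coefficients is misleading, however, as the following heuristic shows. Moving an edge by $\delta$ changes each of the $T^{-1}$ coefficients by about $\delta$. If the quantization thresholds are in general position, about $\delta T^{-2}$ indices change. Describing the edge with precision $\delta$ costs $\delta^{-1/\alpha}$ bits. These two numbers are equal when

$$\delta=T^{2\alpha/(\alpha+1)},\qquad \delta^{-1/\alpha}=T^{-2/(\alpha+1)}.\tag{1.1}$$

The indices should therefore be compressible to $T^{-2/(\alpha+1)}$ bits, and they should locate the edge within $T^{2\alpha/(\alpha+1)}$. Up to a logarithm, these are the rate and the distortion of the bandelet code with step $T$ [13, (5.8) and (5.10)]. We prove that this prediction holds for the whole image class, including unknown blur and tangential edges, if the finest scales are quantized with suitably larger steps.

Section 2 defines the image class and the codes, and reviews earlier work. Throughout, the wavelets have $p\ge\alpha$ vanishing moments, and rates and distortions are worst case values over the class. Section 3 covers the set of wavelet coefficient sequences by a small number of thin boxes. The main theorem, in section 4.1, proves that fixed dithered uniform quantizers and a joint decoder give

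$$D(R)\le C\,R^{-\alpha}.\tag{1.2}$$

Section 4.2 shows that the dither cannot simply be removed. If the quantizers are fixed and identical within each subband, then $D(R)\ge c\,R^{-1}$ for every lossless code and every decoder.

Section 5 keeps the usual decoder, which dequantizes each index and inverts the wavelet transform. If at most $R^{1/3}$ bits are used to select the quantizers, the best distortion rate is then

$$D(R)\asymp R^{-(\alpha+1)/2}.\tag{1.3}$$

It is reached by the ordinary dead zone quantizer, with a step chosen by the encoder. A better lossless stage is thus enough to raise the exponent of a standard wavelet code from $1$ to $(\alpha+1)/2$.

The codes that reach (1.2) and (1.3) rely on exhaustive searches. For images without blur, section 6 gives a code of polynomial complexity, independent of $\alpha$, that satisfies (1.2) up to a factor $(\log R)^{\alpha+2}$.

## 2. Geometric images and transform codes.

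### 2.1. Image model.

The norm of $\mathbf C^\alpha$ bounds all derivatives up to the order $\lceil\alpha\rceil-1$, and the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of those of highest order. We fix $\alpha>1$, an integer $G\ge1$, and $L\ge1$.

**DEFINITION 2.1.** *An edge is a graph $x_2=g(x_1)$ or $x_1=g(x_2)$ with $\|g\|_{\mathbf C^\alpha(\mathbb R)}\le L$. Given $G$ edges and $\sigma\in\{+,-\}^G$, let $\Omega_\sigma$ be the set of points lying on side $\sigma_\gamma$ of the $\gamma$th edge for every $\gamma$. The class $\Theta_0$ of sharp images consists of the restrictions to $[0,1]^2$ of the functions*

$$\tilde f=\sum_\sigma F_\sigma\mathbf 1_{\Omega_\sigma}\quad\text{with}\quad\|F_\sigma\|_{\mathbf C^\alpha(\mathbb R^2)}\le L.\tag{2.1}$$

*The class $\Theta$ consists of $\Theta_0$ and of the restrictions of all $\tilde f\star h$, where $h(x)=s^{-2}h_1(x/s)$, $0<s\le1$, and $h_1$ is supported in $[-1,1]^2$ with $\|h_1\|_{\mathbf C^\alpha(\mathbb R^2)}\le1$.*

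For a sharp image we set $s=0$ and take for $h$ the Dirac mass. Closed contours and junctions are obtained by cutting the curves into graphs, extending these graphs with no jump across the extension, and adding horizontal and vertical lines to separate the regions. This is the model of [13, Definition 4.2], with regular pieces understood to extend to $\mathbf C^\alpha$ functions of the plane, and with no condition on the angles between edges.

### 2.2. Wavelet transform codes.

Let $\phi$ and $\psi$ be a Daubechies scaling function and wavelet with $p\ge\alpha$ vanishing moments. They are continuous since $p\ge2$, and $\int\phi=1$. Let $\{\psi_\lambda\}$ be the associated separable orthonormal basis of $\mathbf L^2[0,1]^2$, with the boundary modifications of [7]. We write $f_\lambda=\langle f,\psi_\lambda\rangle$. The letters $c,C$ denote positive constants that depend only upon $\alpha$, $G$, $L$, and this basis.

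The letter $r$ always denotes a dyadic scale, and $\Lambda_r$ is the set of indices at this scale. The scaling functions are included in the coarsest scale $r_0$. Each $\lambda\in\Lambda_r$ has a position $z_\lambda=(x_\lambda,y_\lambda)\in r\mathbb Z^2\cap[0,1)^2$, shared with at most three other indices of $\Lambda_r$. The function $\psi_\lambda$ is bounded by $C/r$ and supported in a rectangle $S_\lambda\subset[0,1]^2$ of diameter at most $Cr$ that contains $z_\lambda$. For $r<r_0$ it is orthogonal to polynomials of degree less than $p$.

A *subband* is the set of wavelets of one scale and one of the types $\phi\otimes\psi$, $\psi\otimes\phi$, $\psi\otimes\psi$. We call the first type *horizontal*. Away from the boundary, a horizontal wavelet is

$$\psi_\lambda(x)=\frac1r\,\phi\Big(\frac{x_1-x_\lambda}r\Big)\,\psi\Big(\frac{x_2-y_\lambda}r\Big).\tag{2.2}$$

A *scalar quantizer* is a nondecreasing map $Q_\lambda:\mathbb R\to\mathbb Z$. A *threshold* is a point $\tau$ such that $Q_\lambda(x)<Q_\lambda(x')$ whenever $x<\tau<x'$. Any compact interval on which $Q_\lambda$ is not constant contains a threshold. A *quantization* is a family $Q=(Q_\lambda)$ of scalar quantizers, all but finitely many of which are constant. It maps $f$ to the index sequence $Q(f)=(Q_\lambda(f_\lambda))_\lambda$.

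**DEFINITION 2.2.** *A wavelet transform code of rate $R$, with a header of $B$ bits, consists of*

- *at most $2^B$ quantizations $Q^o$,*
- *a set $\mathcal W$ of at most $2^R$ pairs $(o,q)$, where $q$ is an index sequence,*
- *a decoded image $f_{o,q}$ for each pair in $\mathcal W$.*

*Its distortion is at most $D$ if for every $f\in\Theta$ there exists $o$ such that $(o,Q^o(f))\in\mathcal W$ and $\|f-f_{o,Q^o(f)}\|^2\le D$. The code is fixed if $B=0$. The decoder is diagonal if $f_{o,q}=\sum_\lambda Y^o_\lambda(q_\lambda)\,\psi_\lambda$ for some functions $Y^o_\lambda$. An unrestricted decoder is called joint.*

The stored word is the rank of $(o,Q^o(f))$ in $\mathcal W$, so all indices are recovered exactly. The header models the choice of quantization steps by the encoder. Its length must be limited, since it could otherwise carry an arbitrary code.

The class $\Theta$ contains a ball of $\mathbf C^\alpha$. The entropy of this ball [5, 11] implies that every code of $R$ bits, of any kind, has a distortion at least $cR^{-\alpha}$.

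### 2.3. Earlier results.

For bounded variation and Besov regularity, wavelet codes are well understood, and tree coding reaches the Kolmogorov rate of Besov balls [6]. For edges, gains over $R^{-1}$ have been obtained by changing what is quantized. Curvelets [2] give the exponent $2$ up to logarithms, and their thresholding does not improve when edges are more regular [17]. Bandelets [13] and surflets [4] give the exponent $\alpha$ by coding an explicit geometry. Wedgeprints [19] and orthogonal bandlets [15] start from wavelet coefficients, but they replace or transform groups of them adaptively before quantization. The joint processing of wavelet coefficients is studied for the denoising of geometric images in [8].

Several ideas used here come from quantization theory. Dither goes back to Roberts [16]. Ziv [20] proved that dithered scalar quantization followed by joint lossless coding loses a bounded number of bits per sample against vector quantization. That bound is of no use here, because the coefficients are far more numerous than the bits.

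Decoding by a signal consistent with all indices is studied in [10]. Closest in spirit are the single bit converter of Cvetković, Daubechies, and Logan [9] for bandlimited signals, the nonmonotone quantizers of random projections of Boufounos [1], and the one-dimensional code of Chaisinthop and Dragotti [3], whose decoder locates discontinuities from linear wavelet data. The advantage of random over regular sampling of a boundary is known in statistics [12], and our use of boxes is a bracketing argument of the kind found in [14].

To our knowledge, none of these works reaches the Kolmogorov rate for curved edges by scalar quantization in a fixed basis, or identifies the rate (1.3).

## 3. Wavelet coefficients of geometric images.

We need one estimate on the size of the coefficients and one on their variation between neighboring images. Both are uniform in the blur, and both are proved in Appendix A.

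**LEMMA 3.1.** *For every $f\in\Theta$ and every scale $r$,*

$$\max_{\lambda\in\Lambda_r}|f_\lambda|\le Cr,\qquad\sum_{\lambda\in\Lambda_r}|f_\lambda|^{1/\alpha}\le C\,r^{1/\alpha-1},\qquad\sum_{\lambda\in\Lambda_r}|f_\lambda|^2\le Cr.\tag{3.1}$$

For a nonempty set $A\subset\Theta$, let $I_\lambda(A)$ be the smallest closed interval containing $\{f_\lambda:f\in A\}$, and let $\omega_\lambda(A)$ be its length.

**PROPOSITION 3.2.** *For every integer $n\ge1$ there is a partition $\mathcal P_n$ of $\Theta$ into at most $e^{C_1n}$ cells such that, for each cell $A$ and each scale $r$,*

$$\max_{\lambda\in\Lambda_r}\omega_\lambda(A)\le C\,(n^{-\alpha}+r\,n^{-\alpha/2})\tag{3.2}$$

*and*

$$\sum_{\lambda\in\Lambda_r}\omega_\lambda(A)\le C\,\frac{n^{-\alpha}}r+\beta_r(A),\quad\text{with}\quad\beta_r(A)\ge0,\quad\sum_r\beta_r(A)\le C\,n^{(1-\alpha)/2}.\tag{3.3}$$

The first term in (3.3) comes from the uncertainty on the edges. The second comes from the regular pieces and from the kernel.

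Given a quantization $Q$, set

$$\nu(A)=\sum_\lambda\big(Q_\lambda(\max I_\lambda(A))-Q_\lambda(\min I_\lambda(A))\big).$$

Since the quantizers are monotone, two sequences of $Q(A)$ differ in at most $\nu(A)$ places. Since $1+k\le2^k$ for integers $k\ge0$,

$$\#Q(A)\le2^{\nu(A)}.\tag{3.4}$$

## 4. Compression with a joint decoder.

### 4.1. Dithered quantization.

Let $M$ be a power of $2$, and set

$$\delta=M^{-\alpha},\qquad T=M^{-(\alpha+1)/2},\qquad\text{so that}\quad\delta=MT^2.\tag{4.1}$$

Coefficients at scales $r<\delta$ are discarded. The others are quantized with the steps

$$\Delta_r=\begin{cases}T&\text{if } r\ge T,\\[2pt] M^{-1}(\delta/r)^{1-1/(2\alpha)}&\text{if }\delta\le r<T.\end{cases}\tag{4.2}$$

In the second case $\Delta_r\ge M^{-1}\delta/r=T^2/r$, so $T\le\Delta_r\le M^{-1}$ at all retained scales. For $\lambda\in\Lambda_r$ we write $\Delta_\lambda=\Delta_r$ and define

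$$Q_\lambda(x)=\lfloor x/\Delta_\lambda+U_\lambda\rfloor,\tag{4.3}$$

where the $U_\lambda$ are independent and uniform on $[0,1]$. This dither is drawn once, when the code is designed, and is used for all images.

**THEOREM 4.1.** *Let $1<\alpha\le p$. For $M$ large enough, with probability at least $1-e^{-c\sqrt M}$, the quantization* (4.3) *satisfies*

$$\#Q(\Theta)\le2^{CM}\tag{4.4}$$

*and, for all $f,f'\in\Theta$,*

$$Q(f)=Q(f')\quad\Longrightarrow\quad\|f-f'\|^2\le C\,M^{-\alpha}.\tag{4.5}$$

*Hence, for every large $R$, there is a fixed wavelet transform code of rate $R$, with uniform quantizers and a joint decoder, whose distortion on $\Theta$ is at most $CR^{-\alpha}$.*

*Proof of Theorem* 4.1. For two coefficient arrays $a$ and $b$, define

$$\rho(a,b)=\sum_\lambda\min\Big(\frac{|a_\lambda-b_\lambda|}{\Delta_\lambda},1\Big),\qquad H(a,b)=\#\{\lambda:Q_\lambda(a_\lambda)\ne Q_\lambda(b_\lambda)\},$$

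where $\lambda$ runs over the retained scales. Both satisfy the triangle inequality. We identify an image with its array and set $w(A)=\sum_\lambda\omega_\lambda(A)/\Delta_\lambda$.

**LEMMA 4.2.** *For any steps $\Delta_\lambda$, any $A,a,b$ that do not depend on the dither, and any $t>0$, each of the following events has probability at most $e^{-t}$:*

$$\nu(A)\ge2w(A)+t,\qquad H(a,b)\ge2\rho(a,b)+t,\qquad\rho(a,b)\ge2H(a,b)+2t.$$

*Proof of Lemma* 4.2. If $|x-x'|=y\Delta_\lambda$, then $|Q_\lambda(x)-Q_\lambda(x')|$ equals $\lfloor y\rfloor$ plus a Bernoulli variable of mean $y-\lfloor y\rfloor$. It is nonzero with probability $\min(y,1)$. By independence,

$$\mathbb E\,e^{\nu}\le e^{(e-1)w},\qquad\mathbb E\,e^{H}\le e^{(e-1)\rho},\qquad\mathbb E\,e^{-H}\le e^{-(1-1/e)\rho}.$$

Markov's inequality gives the three bounds. □

*Number of index sequences.* For $A\in\mathcal P_M$, (3.3) and (4.2) give

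$$w(A)\le C\sum_{r\ge T}\frac\delta{rT}+CM\sum_{\delta\le r<T}\Big(\frac\delta r\Big)^{1/(2\alpha)}+C\,\frac{M^{(1-\alpha)/2}}T\le CM.\tag{4.6}$$

We apply Lemma 4.2 with $t=(C_1+1)M$ to each cell. Outside an event of probability $e^{-M}$,

$$\nu(A)\le CM\quad\text{for all }A\in\mathcal P_M.\tag{4.7}$$

Summing (3.4) over the cells proves (4.4).

*A weighted bound on the error.* Choose an image $f^A$ in each $A\in\mathcal P_M$. By Lemma 4.2 with $t=(2C_1+1)M$, outside an event of probability $e^{-M}$ all pairs of cells satisfy

$$\rho(f^A,f^{A'})\le2H(f^A,f^{A'})+CM.$$

Suppose that $f\in A$ and $f'\in A'$ have the same indices, and write $d=f-f'$. Then $H(f^A,f^{A'})\le\nu(A)+\nu(A')\le CM$. Moreover $|d_\lambda|<\Delta_\lambda$ at all retained scales. Therefore

$$\sum_{r\ge\delta}\sum_{\lambda\in\Lambda_r}\frac{|d_\lambda|}{\Delta_r}=\rho(f,f')\le w(A)+\rho(f^A,f^{A'})+w(A')\le CM.\tag{4.8}$$

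This controls the coarse scales:

$$\sum_{r\ge T}\sum_{\lambda\in\Lambda_r}|d_\lambda|^2\le T^2\rho(f,f')\le C\delta.\tag{4.9}$$

By (3.1), the discarded scales also contribute at most $C\delta$ to $\|d\|^2$.

*Large errors at fine scales.* Let $\delta\le r<T$. At these scales (4.8) is not sufficient, and we also use the coarser partitions $\mathcal P_n$. Let $n_r$ be the largest power of $2$ not exceeding $r^{-1/\alpha}$. Then $\sqrt M/2\le n_r\le M$.

Consider the powers of $2$ with $n_r\le n\le M$, and set $\epsilon_n=C_2n^{-\alpha}$. Since $r<T\le n^{-\alpha/2}$, (3.2) and (3.1) allow us to choose $C_2$ so that, for $\lambda\in\Lambda_r$,

$$\omega_\lambda(A)\le\epsilon_n\ \text{ for all }A\in\mathcal P_n,\qquad\omega_\lambda(\Theta)<3\epsilon_{n_r}.\tag{4.10}$$

For $A,A'\in\mathcal P_n$, let $J(A,A')$ be the set of $\lambda\in\Lambda_r$ for which $I_\lambda(A)$ and $I_\lambda(A')$ are separated by a gap of length at least $\epsilon_n$. If an image of $A$ and an image of $A'$ have the same indices, then the two ends of each gap have the same index. This has probability at most $\exp(-\#J(A,A')\,\epsilon_n/\Delta_r)$. Outside an event of probability $e^{-n}$, we thus have for all pairs of cells

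$$Q(A)\cap Q(A')\ne\emptyset\quad\Longrightarrow\quad\#J(A,A')\le(2C_1+1)\,n\,\Delta_r/\epsilon_n.$$

We exclude these events for all $r$ and $n$. Their total probability is at most $C(\log M)^2e^{-\sqrt M/2}$.

Return to $d=f-f'$. If $|d_\lambda|\ge3\epsilon_n$, then (4.10) shows that $\lambda\in J(A,A')$ for the cells of $\mathcal P_n$ that contain $f$ and $f'$. For $n\ge2n_r$, the coefficients of $\Lambda_r$ with $3\epsilon_n\le|d_\lambda|<3\epsilon_{n/2}$ therefore have an energy at most

$$C\,n\,\Delta_r\,\epsilon_n\le C\,\Delta_r\,n^{1-\alpha}.$$

No coefficient reaches $3\epsilon_{n_r}$. Since $\alpha>1$, summing over $n$ gives

$$\sum_{\lambda\in\Lambda_r,\ |d_\lambda|\ge3\epsilon_M}|d_\lambda|^2\le C\,\Delta_r\,r^{1-1/\alpha}=C\,\delta\,\Big(\frac\delta r\Big)^{1/(2\alpha)}.\tag{4.11}$$

The sum of these bounds over $r\ge\delta$ is at most $C\delta$.

The remaining coefficients satisfy $|d_\lambda|<3\epsilon_M=3C_2\delta$. By (4.8) and $\Delta_r\le M^{-1}$, their total energy is at most $3C_2\delta M^{-1}\rho(f,f')\le C\delta$. With (4.9) and (4.11), this proves (4.5).

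Finally, fix a dither for which (4.4) and (4.5) hold, where $M$ is the largest power of $2$ with $CM\le R$. Take $\mathcal W=Q(\Theta)$, and decode each $q$ by any image of $\Theta$ whose index sequence is $q$. □

The theorem says that a grid with faces parallel to the wavelet axes cuts $\Theta$ into pieces that are, up to constants, as small as those of an optimal covering with as many bits. The boxes of this grid are much larger than the pieces. The precision comes from their intersection with $\Theta$.

The encoder does not need to estimate any edge. Write the index sequences as binary strings of a common length, polynomial in $R$. A random binary matrix with $2R+1$ rows is injective modulo $2$ on $2^R$ given strings with probability at least $1/2$. This is the binning argument of [18]. At twice the rate, the encoder is thus reduced to a wavelet transform, a rounding, and a matrix product. The exhaustive search is then left entirely to the decoder.

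### 4.2. Quantization without dither.

Usual codes apply one quantizer to a whole subband. If this quantizer is fixed in advance, the conclusion of Theorem 4.1 fails for every lossless stage and every decoder.

**THEOREM 4.3.** *Let $1<\alpha\le p$. For $R$ large enough, a fixed wavelet transform code of rate $R$ whose quantizers are identical within each subband has a distortion at least $cR^{-1}$ on $\Theta$.*

*Proof of Theorem* 4.3. Let $Q_r$ be the quantizer of the horizontal subband at the scale $r$, and let $s$ be the largest dyadic number smaller than $1/(2R)$. Choose $\tau_0$ such that $\kappa=\int_{\tau_0}^\infty\psi\ne0$. We first show that

$$Q_r\text{ is constant on }[-|\kappa|r/2,\ |\kappa|r/2]\quad\text{for all }r\le s.\tag{4.12}$$

Otherwise $Q_r$ has a threshold $a\kappa r$ with $|a|\le1/2$. Consider the sharp image $f=a\mathbf 1_{x_2>1/2+r\tau_0}$. There are at least $1/(2r)>R$ wavelets (2.2) with $y_\lambda=1/2$, and all of them give $f_\lambda=a\kappa r$.

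Smooth functions are dense in $\mathbf L^2$, so their coefficients on this finite orthonormal family can be prescribed arbitrarily. For each choice of signs there is thus an $F$ with $\|F\|_{\mathbf C^\alpha}\le1/2$ whose coefficients on this family have these signs. The images $f+F$ belong to $\Theta_0$ and have more than $2^R$ distinct index sequences. This contradiction proves (4.12).

We now construct two blurred images with the same indices. Let $v\ne0$ be smooth, supported in $[-1/2,1/2]$, and orthogonal to all integer translates of $\phi$. This imposes only finitely many linear conditions. Let $b\ge0$ be smooth, supported in $[-1,1]$, and positive on $[-1/2,1/2]$. After multiplying $b$ and $v$ by small constants, the kernels

$$h_1^\pm(x)=b(x_1)\,\big(b(x_2)\pm v'(x_2)\big)$$

are nonnegative and have $\mathbf C^\alpha$ norms at most $1$. Dilate them to the width $s$, and set $f^\pm=a\mathbf 1_{x_2>1/2}\star h^\pm$ for a small constant $a>0$. Then

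$$f^+(x)-f^-(x)=2a\Big(\int b\Big)\,v\Big(\frac{x_2-1/2}s\Big).$$

Both images are independent of $x_1$, so their coefficients of types $\psi\otimes\phi$ and $\psi\otimes\psi$ vanish. Their difference is orthogonal to all scaling functions of scale $s$, so their coefficients agree at all scales $r>s$. At scales $r\le s$ their coefficients are bounded by $Car$, and they lie in the interval (4.12) if $a$ is small enough.

Hence $Q(f^+)=Q(f^-)$, while $\|f^+-f^-\|^2\ge cs\ge c/R$. One of the two images is decoded with a squared error at least a quarter of this. □

## 5. Compression with the inverse wavelet transform.

### 5.1. Upper bound.

The dead zone quantizer of step $\Delta$ maps $x$ to $\operatorname{sign}(x)\lfloor|x|/\Delta\rfloor$, and an index $q$ is decoded by $q\Delta$. The proof of Theorem 4.3 places a whole row of coefficients on a threshold. An encoder that is allowed to adjust $\Delta$ can avoid this.

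**THEOREM 5.1.** *Let $1<\alpha\le p$. For every large $R$ there is a wavelet transform code of rate $R$, with a diagonal decoder, whose distortion on $\Theta$ is at most $CR^{-(\alpha+1)/2}$. It applies a single dead zone quantizer to all retained coefficients, with a step specified by a header of $O(\log R)$ bits. The same distortion is obtained by a diagonal decoding of the fixed code of Theorem* 4.1.

*Proof of Theorem* 5.1. Keep the notation (4.1), and retain the scales $r\ge T$. For any step $\Delta\in[T,2T]$, the error on a retained coefficient is at most $\min(|f_\lambda|,2T)$. By (3.1), the distortion is at most

$$(2T)^{2-1/\alpha}\sum_{r\ge T}\sum_{\lambda\in\Lambda_r}|f_\lambda|^{1/\alpha}+C\sum_{r<T}r\le CT=C\,M^{-(\alpha+1)/2}.\tag{5.1}$$

Let $\Delta'$ be uniform on $[T,2T]$. The random set $\{\pm k\Delta':k\ge1\}$ has, at the point $x$, the mean density

$$\sum_{|x|/(2T)\le k\le|x|/T,\ k\ge1}\frac1{kT}\le\frac3T.$$

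Round $\Delta'$ down to a point $\Delta$ of $T+T^4\mathbb Z$. Since all coefficients are bounded by $C$, only the values $k\le C/T$ matter, and the rounding moves the corresponding thresholds by at most $CT^3$. There are at most $CT^{-2}$ retained coefficients. For the quantizer of step $\Delta$ and any $A\in\mathcal P_M$, (3.3) thus gives

$$\mathbb E\,\nu(A)\le\frac3T\sum_{r\ge T}\sum_{\lambda\in\Lambda_r}\big(\omega_\lambda(A)+CT^3\big)\le CM.$$

For each cell $A$, choose a step for which $\nu(A)\le CM$. Put in $\mathcal W$ this step together with each index sequence that it produces on $A$. By (3.4), $\#\mathcal W\le2^{CM}$, and every image has at least one admissible step. There are $O(T^{-3})$ steps in all. Choosing $M\asymp R$ proves the first claim.

For the quantization (4.3), decode each index by the point of its closed quantization interval that is nearest to $0$. The error is at most $\min(|f_\lambda|,\Delta_\lambda)$, so (5.1) holds again. □

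For $\alpha>3$ this exponent exceeds the exponent $2$ of curvelet thresholding, although the decoded image is that of an ordinary wavelet code.

### 5.2. Lower bound.

The next theorem shows that no design of the scalar quantizers can do better with a diagonal decoder. Its proof uses only binary images with a single sharp edge.

**THEOREM 5.2.** *Let $1<\alpha\le p$. For $R$ large enough, every wavelet transform code of rate $R$ with a diagonal decoder and a header of $B\le R^{1/3}$ bits has a distortion at least $cR^{-(\alpha+1)/2}$ on $\Theta$.*

*Proof of Theorem* 5.2. We fix a small scale $r$ and draw an edge at random. If many quantizers at this scale have no threshold in a certain range, the error is at least of order $r$. Otherwise the thresholds record small oscillations of the edge, and the lossless stage must store them.

*Coefficients of a straight edge.* The function

$$\Phi(\theta,\tau)=\iint_{x_2>\theta x_1+\tau}\phi(x_1)\psi(x_2)\,dx$$

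is continuously differentiable, and $\partial_\tau\Phi(0,\tau)=-\psi(\tau)$. Choose $\tau_0$ with $\psi(\tau_0)\ne0$. There exist $a,\theta_0>0$ and a compact interval $V$ of positive length such that, for $|\theta|\le\theta_0$,

$$|\partial_\tau\Phi(\theta,\cdot)|\ge c\ \text{ on }[\tau_0-2a,\tau_0+2a],\qquad V\subset\Phi(\theta,[\tau_0-a,\tau_0+a]).\tag{5.2}$$

For $v\in V$, let $\tau(\theta,v)\in[\tau_0-a,\tau_0+a]$ solve $\Phi(\theta,\tau)=v$. Then $|\partial_\theta\tau|\le C$ and $|\partial_v\tau|\ge c$.

*A random edge.* Divide $[0,1]$ into $N=\lceil r^{-1/(\alpha+2)}\rceil$ *long* intervals of equal length, with centers $m_k$. Divide the middle third of each of them into *short* intervals $I$ of a common length $\ell\asymp r^{2/(\alpha+1)}$. Set

$$b=c_0N^{-\alpha},\qquad\vartheta=bN,\qquad\eta=c_0\ell^\alpha.$$

When $r$ tends to $0$, we have $\vartheta\to0$ and

$$\eta\ll r\ll b,\qquad r\ll\ell\ll N^{-1},\qquad\eta\ell\asymp r^2,\qquad\eta\log(1/r)\ll r\vartheta.\tag{5.3}$$

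The last relation holds because $\eta/r\asymp r^{(\alpha-1)/(\alpha+1)}$ and $\vartheta\asymp r^{(\alpha-1)/(\alpha+2)}$.

By rescaling one smooth function, we obtain bumps $\chi_k$ and $\chi_I$ that are supported in the long and short intervals and equal to $1$ on their middle thirds. Let $t_k$, $\theta_k$, and $\xi_I$ be independent and uniform on $[-2b,2b]$, $[-\vartheta,\vartheta]$, and $[-2\eta,2\eta]$, respectively. Define

$$g(x)=\frac12+\sum_k\big(t_k+\theta_k(x-m_k)\big)\chi_k(x)+\sum_I\xi_I\chi_I(x),\qquad f=\mathbf 1_{x_2>g(x_1)}.$$

If the constant $c_0$ is small, then $\|g\|_{\mathbf C^\alpha}\le1$, so $f\in\Theta_0$.

Attach to $I$ the wavelets (2.2) of scale $r$ whose support projects into the middle third of $I$ and for which $|y_\lambda-1/2|\le b$. Each long interval carries $\asymp b/(Nr^2)$ attached wavelets. The edge is straight over each of them. If $\lambda$ is attached to $I$, inside the $k$th long interval, then

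$$f_\lambda=r\,\Phi\Big(\theta_k,\ \frac{1/2+t_k+\theta_k(x_\lambda-m_k)+\xi_I-y_\lambda}r\Big).$$

For $v\in V$ we thus have $f_\lambda=rv$ when $t_k+\xi_I=t_\lambda(\theta_k,v)$, where

$$t_\lambda(\theta,v)=y_\lambda-\tfrac12-\theta\,(x_\lambda-m_k)+r\,\tau(\theta,v).\tag{5.4}$$

For small $r$, $|t_\lambda(\theta,v)|\le3b/2$ whenever $|\theta|\le\vartheta$.

Now fix one quantization $Q^o$ of the code. An attached wavelet is called *blind* if $Q^o_\lambda$ is constant on $rV$. A long interval is called blind if at least half of its attached wavelets are.

*First case: at least $N/2$ long intervals are blind.* For a blind $\lambda$, all coefficients in $rV$ are decoded by the same number. Let $V_\lambda$ be one of the two end quarters of $V$, chosen so that $rV_\lambda$ is at distance at least $r|V|/4$ from this number. Let $X_k$ count the blind wavelets of the $k$th long interval for which $t_k+\xi_I\in t_\lambda(\theta_k,V_\lambda)$.

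Conditioning on $\theta_k$ and $\xi_I$ shows that each blind wavelet is counted with probability at least $cr/b$. Hence $\mathbb EX_k\ge c/(Nr)$ for a blind interval. For each $x_\lambda$, at most $C$ values of $y_\lambda$ can be counted, so $X_k\le C/(Nr)$.

The $X_k$ are independent. By Hoeffding's inequality, $\sum_kX_k\ge c/r$ outside an event of probability $e^{-cN}$. Each counted wavelet contributes at least $cr^2$ to the squared error. There is therefore a constant $c_1$ such that

$$\mathbb P\big(Q^o\text{ codes }f\text{ with a squared error below }c_1r\big)\le e^{-cN}.\tag{5.5}$$

*Second case: more than $N/2$ long intervals are not blind.* For each attached $\lambda$ that is not blind, choose a threshold $rv_\lambda$ with $v_\lambda\in V$. Let $Z_I$ count those attached to $I$ that satisfy

$$|t_k-t_\lambda(\theta_k,v_\lambda)|\le\eta.\tag{5.6}$$

Given $\theta_k$, this event has probability $\eta/(2b)$. The following lemma, proved in Appendix B, shows that these events do not cluster, wherever the thresholds are placed.

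**LEMMA 5.3.** *For $r$ small enough and any choice of the $v_\lambda\in V$, one has $\mathbb EZ_I^2\le C\,\mathbb EZ_I$.*

By the Cauchy–Schwarz inequality, $\mathbb P(Z_I>0)\ge c\,\mathbb EZ_I$. Let $X'_k$ be the number of short intervals with $Z_I>0$ in the $k$th long interval. If the latter is not blind, then by (5.3)

$$\mathbb EX'_k\ge c\,\frac b{Nr^2}\,\frac\eta b\ge\frac c{N\ell},\qquad\text{while}\qquad X'_k\le\frac1{N\ell}.$$

By Hoeffding's inequality, at least $c/\ell$ short intervals have $Z_I>0$, outside an event of probability $e^{-cN}$.

Condition on values of all $t_k,\theta_k$ for which this holds. In each of these short intervals, select one $\lambda$ that satisfies (5.6). By (5.2) and $\eta\ll r$, the coefficient $f_\lambda$ is a strictly monotone function of $\xi_I\in[-2\eta,2\eta]$. It crosses the threshold $rv_\lambda$ at a point of $[-\eta,\eta]$. No value of $Q^o_\lambda(f_\lambda)$ thus has probability above $3/4$, and the selected indices are independent. If $\mathcal W_o$ is the set of pairs of $\mathcal W$ with header $o$, we get

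$$\mathbb P\big((o,Q^o(f))\in\mathcal W\big)\le e^{-cN}+\#\mathcal W_o\,(3/4)^{c/\ell}.\tag{5.7}$$

*Conclusion.* Suppose that the distortion is below $c_1r$. Every realization of $f$ is then coded with such an error by some $Q^o$. Summing (5.5) or (5.7) over $o$ yields

$$1\le2^Be^{-cN}+2^R(3/4)^{c/\ell}.\tag{5.8}$$

None of the constants depends upon $r$. Take for $r$ the largest dyadic number below $c_2R^{-(\alpha+1)/2}$. Then $1/\ell\ge c\,c_2^{-2/(\alpha+1)}R$, so the second term of (5.8) is less than $1/2$ if $c_2$ is small. Moreover $N\ge R^{(\alpha+1)/(2\alpha+4)}$, and this exponent exceeds $1/3$ because $\alpha>1$. The first term is thus less than $1/2$ for large $R$, which contradicts (5.8). □

Theorems 4.1 and 5.2 locate the need for geometry in a wavelet code. The analysis and the quantization can ignore it. To reach the Kolmogorov rate, the reconstruction of a coefficient must use the indices of other coefficients.

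## 6. A code of polynomial complexity for sharp images.

We now replace the search over $\Theta$ by independent searches in small blocks. The resulting code depends upon $p$, $G$, $L$, and a small parameter $T$, but not upon $\alpha$. It retains the scales $r\ge T^2$ and uses the quantizers (4.3) with

$$\Delta_r=\max(T,\ T^2/r).\tag{6.1}$$

A *template* is a function of the form (2.1) whose edges and pieces are polynomials of degree less than $p$, with coefficients in $T^2\mathbb Z\cap[-C_3,C_3]$. The norm constraints of Definition 2.1 are not imposed on templates. The constant $C_3$ depends upon $p$ and $L$. It exceeds by $1$ the coefficients of the Taylor polynomials of all admissible edges and pieces at points of the unit square.

There are at most $T^{-C}$ templates. Their retained wavelet coefficients form a table of polynomial size, which does not depend on the image and which we assume given.

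A *prediction* consists of a power of two $n\le T^{-2}$, the division of $[0,1)^2$ into $n^2$ equal blocks, and a template for some of these blocks. It defines an array $a$, with $a_\lambda=\langle u,\psi_\lambda\rangle$ if the block containing $z_\lambda$ has the template $u$, and $a_\lambda=0$ if this block has none. Its cost for an index sequence $q$ is

$$\mathcal L=\#\{\text{blocks with a template}\}+\#\{\lambda:Q_\lambda(a_\lambda)\ne q_\lambda\}.\tag{6.2}$$

- **Encoder.** Compute $q=Q(f)$ and find a prediction that minimizes (6.2). Store $n$, the list of blocks with their templates, and the list of mispredicted $\lambda$ with their indices $q_\lambda$.
- **Decoder.** Recover $a$ and $q$. Intersect the closed quantization interval of $q_\lambda$ with the interval $[-Cr,Cr]$ given by (3.1), and let $\hat a_\lambda$ be the point of this intersection nearest to $a_\lambda$. Return $\hat f=\sum_\lambda\hat a_\lambda\psi_\lambda$.

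The minimization uses only $q$, and $q$ is stored without loss, with at most $C(1+\mathcal L)\log_2(1/T)$ bits. The constant in the first bound of (3.1) does not depend upon $\alpha$. For each $n$, the cost (6.2) is a sum over the blocks, so it is minimized by trying every template in every block. This requires a number of arithmetic operations and comparisons that is polynomial in $1/T$.

**THEOREM 6.1.** *Let $1<\alpha\le p$. For $T$ small enough, with probability at least $1-3\exp(-T^{-2/(\alpha+1)})$ over the dither, this code stores every $f\in\Theta_0$ with at most*

$$R=C\,T^{-2/(\alpha+1)}\,|\log_2T|^{(\alpha+2)/(\alpha+1)}\tag{6.3}$$

*bits, and*

$$\|f-\hat f\|^2\le C\,R^{-\alpha}(\log_2R)^{\alpha+2}.\tag{6.4}$$

*Proof of Theorem* 6.1. Write $\mu=|\log_2T|$, and let $n$ be the smallest power of $2$ such that $n^{\alpha+1}\ge\mu T^{-2}$. We use $\rho$, $H$, and $w$ as in section 4.1, with the steps (6.1). There are at most $C\mu$ retained scales, and they satisfy $r\Delta_r\ge T^2$ and $\Delta_r\ge T$. By (3.3), each $A\in\mathcal P_n$ satisfies

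$$w(A)\le C\mu\,n^{-\alpha}T^{-2}+C\,n^{(1-\alpha)/2}T^{-1}\le Cn.\tag{6.5}$$

The next lemma is proved in Appendix C.

**LEMMA 6.2.** *Every $f\in\Theta_0$ has a prediction, independent of the dither, with at most $Cn$ blocks carrying a template and with $\rho(f,a)\le Cn$.*

In each $A\in\mathcal P_n$ that meets $\Theta_0$, choose a sharp image $f^A$, and let $a^A$ be its prediction. By Lemma 4.2, outside an event of probability $2e^{-n}$, all these cells satisfy $\nu(A)\le Cn$ and $H(f^A,a^A)\le Cn$. For a sharp $f\in A$ we then have $H(f,a^A)\le Cn$. The minimal cost is thus at most $Cn$, and the number of bits is at most $Cn\mu$. This is (6.3).

There are at most $e^{Cn\mu}$ predictions with at most $Cn$ templates. By Lemma 4.2, outside an event of probability $e^{-n}$, all of them satisfy

$$\rho(f^A,a)\le2H(f^A,a)+Cn\mu$$

for all the cells considered. The prediction $a$ selected for $f\in A$ is one of them, and $H(f^A,a)\le\nu(A)+H(f,a)\le Cn$. With (6.5), this gives $\rho(f,a)\le Cn\mu$.

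The interval onto which the decoder projects $a_\lambda$ contains $f_\lambda$ and has a length at most $\min(\Delta_r,Cr)$. Since $\Delta_r\min(\Delta_r,r)\le T^2$,

$$|f_\lambda-\hat a_\lambda|^2\le\min(|f_\lambda-a_\lambda|,\Delta_r)\,\min(\Delta_r,Cr)\le CT^2\min\Big(\frac{|f_\lambda-a_\lambda|}{\Delta_r},1\Big).$$

The discarded scales contribute at most $CT^2$. Hence

$$\|f-\hat f\|^2\le CT^2n\mu\le C\mu^2n^{-\alpha}.$$

Since $R\asymp n\mu$ and $\mu\asymp\log_2R$, this proves (6.4). □

The exponent $\alpha+2$ of the logarithm is smaller than the exponent $2\alpha+1$ of the polynomial complexity bandelet code [13, (6.28)]. That code, however, also covers blurred images. We do not know whether a wavelet transform code of polynomial complexity can nearly reach $R^{-\alpha}$ on the whole class $\Theta$. The degree of the polynomial here is also large, and no practical efficiency is claimed.

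## Appendix A. Proofs for section 3.

### A.1. Lemma 3.1: Size of the coefficients.

*Proof of Lemma* 3.1. The total mass of $|h|$ is at most $4$, so $|f|\le4L$ and $|f_\lambda|\le Cr$. If $s>0$, the function $x\mapsto(\tilde f\star h)(sx)$ is the convolution of a bounded function with $h_1$, so its $\mathbf C^\alpha$ norm is at most $C$. Subtracting a Taylor polynomial on $S_\lambda$ gives $|f_\lambda|\le Cr(r/s)^\alpha$. With $t=\max(r,s)$, we have in all cases

$$|f_\lambda|\le Cr\,(r/t)^\alpha.\tag{A.1}$$

If $S_\lambda+[-s,s]^2$ meets no edge, it lies in a single $\Omega_\sigma$. Then $f=F_\sigma\star h$ on $S_\lambda$, and

$$|f_\lambda|\le Cr^{\alpha+1}.\tag{A.2}$$

At the coarsest scale, (A.1) and (A.2) follow from the boundedness of $f$.

The edges are Lipschitz graphs, so (A.2) applies to all but at most $Ct/r^2$ indices of $\Lambda_r$. Therefore

$$\sum_{\lambda\in\Lambda_r}|f_\lambda|^{1/\alpha}\le C\,\frac t{r^2}\,r^{1/\alpha}\,\frac rt+C\,r^{-2}\,r^{1+1/\alpha}\le C\,r^{1/\alpha-1}.$$

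The third bound in (3.1) follows from the first two. □

### A.2. Proposition 3.2: Construction of the partition.

*Proof of Proposition* 3.2. We use the theorem of Kolmogorov and Tikhomirov [11]: for $0<u\le1$, a ball of $\mathbf C^\alpha$ over a cube of dimension $d$ can be partitioned into at most $\exp(Cu^{-d/\alpha})$ sets of diameter at most $u$ in the uniform norm.

Set $\epsilon=n^{-\alpha}$, and fix a representation of each image of $\Theta$. We partition $\Theta$ so that any two images $f,f'$ of a cell have the following properties.

- Corresponding edges have the same orientation, and their functions $g$ differ by at most $\epsilon$ on $[-2,3]$.
- Corresponding pieces $F_\sigma$ differ by at most $\epsilon^{1/2}$ on $[-2,3]^2$.
- Either $s,s'\le\epsilon$ and $|\int h-\int h'|\le\epsilon^{1/2}$, or else $s,s'>\epsilon$, $|\log(s/s')|\le\epsilon^{1/2}/2$, and $\|h_1-h_1'\|_\infty\le\epsilon^{1/2}$.

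The edges, the pieces, and the kernels each require at most $e^{Cn}$ classes. The scalar parameters require polynomially many. There are thus at most $e^{C_1n}$ cells.

Fix $f$ in a cell $A$, and let $f'\in A$ be arbitrary. Let $E$ be the set of points within distance $3\epsilon$ of the edges of $f$. On $[-1,2]^2$,

$$|\tilde f-\tilde f'|\le\epsilon^{1/2}+C\mathbf 1_E.\tag{A.3}$$

Now set $t=\max(r,s,\epsilon)$. We say that $\lambda\in\Lambda_r$ is *near* if $z_\lambda$ is within distance $C_0t$ of an edge of $f$, for a large constant $C_0$. There are at most $Ct/r^2$ near indices. We claim that

$$|f_\lambda-f'_\lambda|\le Cr\epsilon^{1/2}+C\,\frac{r\epsilon}t\,\mathbf 1_{\lambda\text{ near}}.\tag{A.4}$$

Suppose first that $s>\epsilon$. Since $h_1$ is Lipschitz, $\|h-h'\|_1\le C\epsilon^{1/2}$. Writing

$$f-f'=(\tilde f-\tilde f')\star h+\tilde f'\star(h-h')$$

and using (A.3), we get $|f-f'|\le C\epsilon^{1/2}+C\,\mathbf 1_E\star|h|$ on $[0,1]^2$. The first term contributes at most $Cr\epsilon^{1/2}$ to the coefficient.

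The second contributes a constant times the integral over $E$ of $|\psi_\lambda|\star|h(-\cdot)|$. This function is bounded by $C\min(1/r,r/s^2)\le Cr/t^2$ and is supported within distance $Ct$ of $z_\lambda$. The part of $E$ in this support has an area at most $C\epsilon t$, and it is empty if $\lambda$ is not near. This proves (A.4) in this case.

Suppose next that $s\le\epsilon$. Outside $E$, the functions $f-(\int h)\tilde f$ and $f'-(\int h')\tilde f'$ are bounded by $C\epsilon$, because the pieces are Lipschitz. With (A.3), this gives $|f-f'|\le C\epsilon^{1/2}+C\mathbf 1_E$ on $[0,1]^2$. The area of $E\cap S_\lambda$ is at most $Cr\min(r,\epsilon)=Cr^2\epsilon/t$, and it is zero if $\lambda$ is not near. Hence (A.4) holds again.

Since $t\ge r$, (A.4) implies (3.2). To prove (3.3), we combine it with the size estimates. If $\lambda$ is not near and $C_0$ is large enough, then (A.2) applies to both images, so

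$$\omega_\lambda(A)\le Cr\min(\epsilon^{1/2},r^\alpha).$$

If $\lambda$ is near, then

$$\omega_\lambda(A)\le C\,\frac{r\epsilon}t+Cr\min\big(\epsilon^{1/2},(r/t)^\alpha\big).$$

Indeed, when $t=\epsilon$ this follows from $|f_\lambda|,|f'_\lambda|\le Cr$. Otherwise $t=\max(r,s)\asymp\max(r,s')$, and it follows from (A.4) and (A.1).

With $m(y)=y\min(\epsilon^{1/2},y^{-\alpha})$, summing over $\Lambda_r$ gives

$$\sum_{\lambda\in\Lambda_r}\omega_\lambda(A)\le C\,\frac\epsilon r+C\,m(1/r)+C\,m(t/r).$$

The function $m$ grows linearly up to $y=n^{1/2}$, where it equals $n^{(1-\alpha)/2}$, and then decays like $y^{1-\alpha}$. Its sum over any geometric sequence of ratio $2$ is thus at most $Cn^{(1-\alpha)/2}$.

This bounds $\sum_rm(1/r)$, and also the sum of $m(t/r)$ over the scales $r<\max(s,\epsilon)$, for which $t$ is constant. There are at most $C\log(n+1)$ other scales, and each of them contributes $m(1)=n^{-\alpha/2}$. This proves (3.3). □

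## Appendix B. Lemma 5.3: Pairs of thresholds.

*Proof of Lemma* 5.3. For two nonblind wavelets attached to $I$, set

$$d_{\lambda\lambda'}(\theta)=t_\lambda(\theta,v_\lambda)-t_{\lambda'}(\theta,v_{\lambda'}).$$

Conditioning on $\theta_k$ shows that both satisfy (5.6) with probability at most $\frac\eta{2b}\,\mathbb P(|d_{\lambda\lambda'}(\theta_k)|\le2\eta)$. It is therefore enough to prove that, for each $\lambda$,

$$\sum_{\lambda'}\mathbb P\big(|d_{\lambda\lambda'}(\theta_k)|\le2\eta\big)\le C.\tag{B.1}$$

Group the $\lambda'$ according to the integer $j=|x_\lambda-x_{\lambda'}|/r\le\ell/r$. By (5.4), a term of (B.1) vanishes unless $|y_\lambda-y_{\lambda'}|\le\vartheta jr+Cr$. Each group thus has at most $C(\vartheta j+1)$ nonzero terms.

Let $j_0=1+4\sup|\partial_\theta\tau|$. The groups with $j<j_0$ contribute at most $C$. For $j\ge j_0$, (5.4) shows that the derivative of $d_{\lambda\lambda'}$ has a constant sign and a modulus at least $jr/2$. The corresponding probability is then at most $C\eta/(jr\vartheta)$. These groups contribute at most

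$$C\sum_{1\le j\le\ell/r}(\vartheta j+1)\,\frac\eta{jr\vartheta}\le C\,\frac{\eta\ell}{r^2}+C\,\frac{\eta\log(1/r)}{r\vartheta},$$

which is bounded by (5.3). □

## Appendix C. Lemma 6.2: Prediction by templates.

*Proof of Lemma* 6.2. Set $\epsilon=n^{-\alpha}$. For small $T$ we have $n\le T^{-2}$ and $T^2\le\epsilon\le1/n$. Use the blocks of width $1/n$, and let $C_0$ be a large constant.

Give a template to each block within distance $C_0/n$ of an edge of $f$. There are at most $Cn$ such blocks. The template is obtained by replacing each edge and each piece by its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at the center of the block, and by rounding the coefficients to $T^2\mathbb Z$.

Let $z_\lambda$ lie in such a block, with $r\le1/n$. On $S_\lambda$, each of these polynomials has an error at most $C\epsilon$, with a constant independent of $C_0$. In particular, on $S_\lambda$ the regions $\Omega_\sigma$ of the template agree with those of $f$, except within distance $C\epsilon$ of the edges. We distinguish three kinds of indices.

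- The indices with $r>1/n$ and $z_\lambda$ within distance $(C_0+2)r$ of an edge. There are at most $Cn$ of them, and each contributes at most $1$ to $\rho(f,a)$.
- The indices with $r\le1/n$ and $z_\lambda$ within distance $C_0\max(r,\epsilon)$ of an edge. Their blocks have a template, and $|f_\lambda-a_\lambda|\le C\min(r,\epsilon)$. There are at most $C\max(r,\epsilon)/r^2$ of them at the scale $r$. This scale thus contributes at most $C\epsilon/(r\Delta_r)\le C\epsilon T^{-2}$.
- All other indices. Either their block has no template, or the template is a polynomial on $S_\lambda$. In both cases $a_\lambda=0$, while $|f_\lambda|\le Cr^{\alpha+1}$ by (A.2).

Adding the three contributions and using $\alpha>1$ gives

$$\rho(f,a)\le Cn+C\mu\,\epsilon\,T^{-2}+C\sum_rr^{-2}\min\Big(1,\frac{r^{\alpha+1}}T\Big)\le Cn+CT^{-2/(\alpha+1)}\le Cn.\qquad\square$$
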